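# How Many Super Groups Does the Substitution PICT Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Substitution PICT of James and Hastie grows trees on random mergers of the classes into two *super groups*, puts the original classes back into the leaves, and averages. We ask whether it is Bayes Optimal when every tree solves its own problem perfectly and the leaf probabilities are known. With six or more classes it is not, for any binary coding matrix. With $N$ random super groups per tree, and trees of depth $h$ on $d$ binary predictors, the worst case excess error rate is of order $\min\{1,\sqrt{h\log d/N}\}$, however many trees are averaged. The upper bound holds for any number of classes. The lower bound holds for $d\ge h^2$ and $2\le N\le 2^{\sqrt h}$. The same method shows that $O(\epsilon^{-2}(\log d+\log\log n))$ random binary columns preserve the Gini impurity of all axis-parallel trees on $n$ points in $\mathbb R^d$ at once, to an expected additive error $\epsilon$. Earlier bounds grow with the logarithm of the number of points, classes or leaves.

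## 1 Introduction

A problem with many classes can be attacked by merging the classes into a few super groups and fitting a classifier to these. The ECOC method (Dietterich and Bakiri (1995)) does so repeatedly and then decodes. To explain its success with trees, James and Hastie (1998) introduced another plug-in classification technique (PICT), which needs no decoding. We describe it with $N$ super groups, as in the $N$-ary codes of Zhou et al. (2016). The original is the case $N=2$.

- Draw a $k$ by $B$ coding matrix $Z$ with independent entries, uniform on $N$ symbols. In each column, classes with the same symbol form a super group.
- Grow one tree for each column, with the super group as the response.
- Keep the partitions, and label each leaf with its proportions of the $k$ original classes.
- At a test point, average the $B$ vectors of proportions to get $p^S$. Classify to $\arg\max_i p_i^S$.

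This is the *Substitution PICT*. James and Hastie call a PICT *Bayes Optimal* if it returns the Bayes class whenever its base classifiers are Bayes classifiers. They prove that ECOC has this property for equidistant codes, and in the limit for random ones. Kumoi (2026) settles the same question for product decoding. It does not seem to have been asked of Substitution, which James and Hastie relate to ECOC only under an independence assumption.

Substitution has since reappeared as a way to speed up trees with many outputs. Joly, Geurts and Wehenkel (2014) grow each tree on $m$ random projections of the response and then relabel the leaves. Iosipoi and Vakhrushev (2022) do the same in gradient boosting. Joly et al. justify the method by the Johnson–Lindenstrauss lemma, which needs $m$ of order $\epsilon^{-2}\log n$ for $n$ points, or $\epsilon^{-2}\log k$ for $k$ classes. For trees with $L$ leaves, the clustering theorem of Makarychev, Makarychev and Razenshteyn (2019) gives $\epsilon^{-2}\log(L/\epsilon)$. This is linear in the depth.

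We find that for class labels the relevant quantity is the information in a single *path* through the tree. Section 2 shows that the number of super groups has to exceed this quantity, in the worst case, and that nothing more is needed. Section 3 shows that for additive error $m$ need only be logarithmic in it. The longer proofs are in the appendices.

## 2 Is the Substitution PICT Bayes Optimal?

Let $G$ be the class, $X$ the predictor and $q_i=P(G=i\mid X)$. For a tree $T$, let $p^T$ be the distribution of $G$ in the leaf containing $X$. Thus we work with exact leaf probabilities. The distribution of $(X,G)$ may be a population or a training set. For a column $z$ and a probability vector $p$, write $p[z]$ for the vector of super group totals.

**Definition 1** *$T$ is a Bayes tree for the column $z$ if $p^T[z]=q[z]$ almost surely.*

The *excess error rate* of a classifier $\hat G$ is $E(\max_i q_i-q_{\hat G})$. Logarithms are natural unless a base is shown.

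### 2.1 Two Super Groups

A tree has no reason to separate classes from the same super group. Its leaves may therefore dilute the best class until a poor one overtakes it. All our examples of this use one model. There is a *type* $V$, uniform on $\{1,\dots,k\}$ and determined by $X$, and there are $k+1$ classes, with

$$P(G=V\mid X)=1-a,\qquad P(G=0\mid X)=a<1/2. \tag{1}$$

Every leaf gives class $0$ probability $a$. So whenever $p^S_V<a$ the Substitution PICT misses the Bayes class, and loses at least $1-2a$.

**Theorem 1** *Let $k\ge5$ and $a=k^{-1/2}$, and let $X=V$ be a categorical predictor. Use CART with subset splits, stopping when no split lowers the Gini impurity. For every binary coding matrix all the trees are Bayes trees, yet the Substitution PICT has excess error rate at least $(1-2/\sqrt k)^2$.*

*Proof.* For a column $z$, the probability of super group one is $(1-a)z_V+az_0$. CART therefore separates the types with $z_v=1$ from the rest and stops. This is a Bayes tree with at most two leaves. At $X=v$ it gives class $v$ probability $(1-a)/n_v$, where $n_v$ is the number of types in the leaf. Since $\sum_v1/n_v\le2$, averaging over the columns gives $\sum_v p_v^S(v)\le2$. Hence $p_v^S(v)\ge a$ for at most $2\sqrt k$ types. Each of the others loses at least $1-2/\sqrt k$. ∎

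With an equidistant code, ECOC recovers the Bayes classifier from these same trees. The two methods can thus be almost as far apart as any two classifiers.

### 2.2 Many Super Groups

One might expect that a cure needs as many super groups as there are classes, or as there are leaves. Far fewer are enough.

Let $\mathcal A$ be a finite family of allowed splits, that is, of subsets of the predictor space. We include the whole space. Consider all trees of depth at most $h$ whose nodes ask whether $X\in A$ for some $A\in\mathcal A$, and put

$$K=\max\{1,\ h\log|\mathcal A|\}.$$

For $d$ binary predictors, $|\mathcal A|=d+1$.

**Theorem 2** *For any number of classes and any distribution, a random column $z$ with $N$ symbols satisfies*

$$E_z\max_T\Big\{E\|p^T-q\|_\infty-E\|p^T[z]-q[z]\|_\infty\Big\}\le18\sqrt{K/N}.$$

In words, every tree is nearly as accurate for the classes as it is for the super groups. The maximum is inside the expectation, so the tree may depend on the coding matrix and the training data in any way.

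The loss from classifying with $p^S$ is at most $2\|p^S-q\|_\infty$, and the norm is convex. This gives the following.

**Corollary 1** *For every $B$, the expected excess error rate of the Substitution PICT is at most $2\bar e+36\sqrt{K/N}$. Here $\bar e$ is the expectation of $\|p^T[z]-q[z]\|_\infty$, averaged over the trees. For Bayes trees $\bar e=0$.*

If the leaf probabilities are estimated, one adds twice their average error in the same norm.

A union bound over trees cannot prove Theorem 2, because a tree may contain $2^h$ choices. We follow one test point down the tree instead, and list the classes whose probability reaches a threshold $\theta$. About $1/\theta$ classes do so. By chance, a fraction of order $1/(N\theta)$ of them share a super group with an earlier one. The choice among $e^K$ paths can arrange about $K$ more such coincidences, each costing $\theta$. Balancing the two terms gives $\sqrt{K/N}$.

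### 2.3 Can the Rate Be Improved?

Let $\mathcal E(h,d,N,B)$ be the supremum of the expected excess error rate of the Substitution PICT. It is taken over the number of classes, the distribution of $G$ and $d$ binary predictors, and the choice of a Bayes tree of depth at most $h$ for each possible column. Only distributions for which such trees exist are considered. We allow $B=\infty$, meaning that $p^S$ is an expectation over the column.

**Theorem 3** *There is an absolute constant $c>0$ such that, for $h\ge2$, $d\ge h^2$, $2\le N\le2^{\sqrt h}$ and every $B$,*

$$c\,\min\Big\{1,\sqrt{\frac{h\log d}{N}}\Big\}\ \le\ \mathcal E(h,d,N,B)\ \le\ \min\Big\{1,\ 36\sqrt{\frac{h\log(d+1)}{N}}\Big\}.$$

*Moreover, within this range $\mathcal E\to1$ if $h\to\infty$ and $N/(h\log d)\to0$.*

So there is a transition at $N\asymp h\log d$. Well below it the method can be wrong almost everywhere, and well above it the method is always nearly Bayes. Averaging more trees does not move the transition. If we regard $N$ symbols as the joint pattern of $\log_2N$ binary columns, each tree needs $\log_2(h\log d)+O(1)$ columns for a fixed accuracy.

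## 3 How Many Columns Preserve the Impurity?

The methods of Joly et al. grow a tree on $m$ columns by adding up their separate impurities. Choose a leaf according to its probability, and draw $G$ and $G'$ independently from its class distribution. For a random $k$ by $m$ binary matrix $Z$, put

$$I(T)=P(G\ne G'),\qquad I_Z(T)=\frac2m\sum_{j=1}^mP(Z_{Gj}\ne Z_{G'j}).$$

The first is the Gini impurity of $T$, or equivalently the within-leaf variance of the class indicator vectors. The second is the same variance after projection by a random matrix with entries $\pm1/\sqrt m$.

**Theorem 4** *For any number of classes and any distribution,*

$$E_Z\max_T|I(T)-I_Z(T)|\le3\sqrt{\frac{\log(400K)}{m}}.$$

*For $d$ binary predictors with $h\ge3$ and $h^2\le d\le2^h$, the supremum of the left side over all distributions is of exact order $\min\{1,\sqrt{\log h/m}\}$.*

In this range, and for unrestricted $k$ and $n$, the clustering theorem asks for order $h/\epsilon^2$ columns. Theorem 4 shows that the right order for additive error is $(\log h)/\epsilon^2$. The restriction on depth can also be dropped.

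**Corollary 2** *For any $n\ge3$ labelled points in $\mathbb R^d$, with the maximum taken over axis-parallel trees of every size and depth,*

$$E_Z\max_T|I(T)-I_Z(T)|=O\Big(\sqrt{\frac{\log d+\log\log n}{m}}\Big).$$

The earlier bounds are stronger in two respects: they control relative error, and they allow arbitrary vector responses. The restriction to class labels cannot be removed from Theorem 4. To see this, let the response $Y$ be uniform on $\{\pm1\}^D$ with $D=h^2$. Allow all splits $\langle w,Y\rangle\le t$ with $w\in\{\pm1\}^D$, so that $\log K=O(\log h)$. By bisection, a tree of depth $h$ can determine any $\lfloor h/\lceil\log_2(D+1)\rceil\rfloor$ sign projections exactly. Their within-leaf variance is then zero. But by Pinsker's inequality, $2^h$ leaves explain at most $2h\log2$ of the total variance $h^2$.

## 4 Conclusion

Unlike ECOC, the Substitution PICT is not Bayes Optimal, and averaging does not remove its worst case bias. That bias is governed by the number of super groups relative to the information in one path of a tree, and it is bounded independently of the number of classes.

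Our upper bounds cover every way of growing the trees, and Theorem 1 concerns CART itself. The trees used for the lower bound in Theorem 3 are Bayes trees, but we do not claim that a greedy algorithm would find them. Whether greedy trees on binary predictors can manage with fewer super groups is left open.

## Appendix A: The Upper Bounds

Let $z_1,\dots,z_k$ be independent and identically distributed. Let $\sim$ be a symmetric relation on their values with $P(z_i\sim v)\le\delta\le1$ for every value $v$. Put

$$\theta=\sqrt{\delta/K},\qquad \kappa=\sqrt{K\delta}.$$

Then $\delta/\theta=\theta K=\kappa$, and both $\theta$ and $\delta$ are at most $\kappa$.

We may assume that $X$ takes finitely many values. Indeed, $q$ is an $L^1$ limit of posteriors given finite partitions that refine all the splits, and there are only finitely many trees and columns.

The first lemma is the usual exponential union bound.

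**Lemma 1** *For each of at most $e^K$ indices $\gamma$, let $S_\gamma$ be a finite sum of variables in $[0,\theta]$, adapted to a filtration that may depend on $\gamma$. Suppose their conditional means given the past are bounded by constants with sum $c_\gamma$. Then $E\max_\gamma(S_\gamma-2c_\gamma)\le\kappa$.*

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives $E\exp\{(S_\gamma-2c_\gamma)/\theta\}\le1$. Sum over $\gamma$ and apply Jensen's inequality. The resulting bound is $\theta K=\kappa$. ∎

### A.1 Revealing the Leaf Gradually

An unbalanced split can make a class probability jump far past $\theta$. We avoid this by revealing each answer continuously, a device in the spirit of stochastic localization (Eldan (2013)).

Let $\omega=(X,U_1,U_2,\dots)$, where the $U_j$ are independent uniform variables, independent of $X$. All of $\omega$ is independent of $z$. For $\alpha\in(0,1)$ and $y\in\{0,1\}$, fix a measurable rule that turns a uniform variable into a Brownian path started at $\alpha$, absorbed at $0$ and $1$, and conditioned to end at $y$. Compress its time axis $[0,\infty]$ to a unit interval.

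Take any $\gamma=(A_1,\dots,A_h)\in\mathcal A^h$. Extend it by a fixed list $A_{h+1},\dots,A_{h'}$ of sets that together determine $X$. Let $R_j$ be the set of points that answer the first $j$ questions as $X$ does. For $t\in[j-1,j]$ define

$$p(t)=\beta_j(t)\,P(G=\cdot\mid R_{j-1}\cap A_j)+(1-\beta_j(t))\,P(G=\cdot\mid R_{j-1}\setminus A_j).$$

Here $\beta_j$ is built from $U_j$, with $\alpha=P(A_j\mid R_{j-1})$ and $y=1\{X\in A_j\}$. If $\alpha$ is $0$ or $1$, we hold $p(t)$ constant. We use two properties of this curve.

**(P1)** It is a continuous function of $t$, determined by $(\omega,\gamma)$ alone, and $p(h')=q$.

**(P2)** Fix a tree $T$, and let $\gamma$ be the sequence of questions that $T$ asks of $X$, padded with the trivial split. Then $p(h)=p^T$, and $p(t)$ is a martingale in the filtration generated by the $\beta_j$.

For (P2), note that $A_j$ is determined by the earlier answers. Given the past, $X$ has law $P(\cdot\mid R_{j-1})$, so $y$ is Bernoulli with mean $\alpha$. Mixing over $y$ removes the conditioning on the endpoint, and $\beta_j$ is an ordinary absorbed Brownian motion.

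Say that class $i$ is *born* at $\tau_i=\inf\{t:p_i(t)\ge\theta\}$, with $\tau_i=\infty$ if there is no such time. List the classes that are born in order of birth, breaking ties by index. Let $M$ be the length of the list. A listed class $i$ is *shadowed* if $z_i\sim z_l$ for some $l$ earlier in the list. Put

$$\sigma(t)=\sum_i p_i(t)\,1\{\tau_i\le t,\ i\text{ shadowed}\}.$$

**Lemma 2** *For each $t\le h'$, $\ E_z\max_TE_\omega\,\sigma(t)\le4\kappa$.*

*Proof.* Fix $z$ and $T$. Whether $i$ is shadowed is known at time $\tau_i$, and $p_i(\tau_i)=\theta$ when $0<\tau_i<\infty$. Optional stopping therefore gives

$$E_\omega\sigma(t)\le\sigma(0)+E_\omega S,\qquad S=\theta\cdot\#\{\text{shadowed classes}\}.$$

The term $\sigma(0)$ does not depend on $T$ or $\omega$. At most $1/\theta$ classes are born at time zero, so $E_z\sigma(0)\le\delta/\theta=\kappa$.

Next, Doob's maximal inequality gives $\sum_iP(\tau_i<\infty)\le1/\theta$. Apply it again from a finite time $\tau_i$. The conditional expected number of classes born at or after $\tau_i$ is at most $\sum_lp_l(\tau_i)/\theta=1/\theta$. Hence, for every tree,

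$$E_\omega\binom M2\le\theta^{-2}. \tag{2}$$

Now fix $\omega$ and $\gamma$, and let $z$ vary. By (P1) the list is fixed. Given the symbols of its first $j-1$ classes, the $j$th is shadowed with probability at most $(j-1)\delta$. By Lemma 1,

$$W(\omega,z)=\max_{\gamma\in\mathcal A^h}\Big\{S_\gamma-2\theta\delta\binom{M_\gamma}2\Big\}\quad\text{satisfies}\quad E_zW\le\kappa .$$

For every $z$ and $T$, (2) gives $E_\omega S\le E_\omega W+2\kappa$. The right side does not involve $T$. Take the maximum over $T$ and then the expectation over $z$. ∎

### A.2 Proof of Theorem 2

Let $\sim$ be equality, so that $\delta=1/N$. Call the first listed class in a super group its *owner*. Let $r_g(t)$ be the total probability under $p(t)$ of the classes in super group $g$ other than its owner, if it has one. Call class $i$ *light* at time $t$ if $p_i(t)<\theta$. Let $\Lambda(t)$ be the largest total probability of the light classes in any one super group.

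A class that is neither an owner nor light at time $t$ has been born by then and is shadowed. Thus $r_g(t)\le\sigma(t)+\Lambda(t)$.

If $i$ lies in $g$ but is not its owner, then $|p_i^T-q_i|\le\max\{r_g(h),r_g(h')\}$. If $i$ is the owner, then

$$p_i^T-q_i=(p^T[z]_g-q[z]_g)-(r_g(h)-r_g(h')).$$

The two cases together give

$$\|p^T-q\|_\infty\le\|p^T[z]-q[z]\|_\infty+\sigma(h)+\sigma(h')+\Lambda(h)+\Lambda(h'). \tag{3}$$

It remains to bound $\Lambda(t)$. Fix $\omega$ and $\gamma$, and assign the light classes to their super groups one at a time. Let $\xi_i=p_i(t)$ if class $i$ lands in a super group that has already received mass at least $\theta$, and $\xi_i=0$ otherwise. Then $\Lambda(t)\le2\theta+\sum_i\xi_i$.

At most $1/\theta$ super groups can have received mass $\theta$ or more. So the conditional mean of $\xi_i$ is at most $p_i(t)\delta/\theta$, and these bounds sum to at most $\kappa$. Lemma 1 gives

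$$E_z\max_\gamma\Lambda(t)\le2\theta+2\kappa+\kappa\le5\kappa.$$

With Lemma 2, the last four terms of (3) contribute at most $(4+4+5+5)\kappa$. ∎

### A.3 Proof of the Upper Bound in Theorem 4

For a general relation $\sim$, put $C(T)=P(G\ne G',\ z_G\sim z_{G'})$. We first show that

$$E_z\max_TC(T)\le14\sqrt{K\delta}. \tag{4}$$

Write $p=p(h)$, so that $C(T)=E_\omega\sum_{i\ne l}p_ip_l1\{z_i\sim z_l\}$. If neither class of a related pair is light, both have been born and the later one is shadowed. Such pairs contribute at most $2\sigma(h)$ to the sum.

For the other pairs, order the classes by decreasing $p_i$. The later member of each pair is light, so these pairs contribute $2\sum_{i\text{ light}}\xi_i$, where

$$\xi_i=p_i\sum_{l\text{ before }i}p_l\,1\{z_l\sim z_i\}\in[0,\theta].$$

For fixed $\omega$ and $\gamma$, the conditional mean of $\xi_i$ given the earlier symbols is at most $\delta p_i$. Lemma 1 gives $E_z\max_\gamma\sum\xi_i\le2\delta+\kappa\le3\kappa$. Together with Lemma 2 this proves (4).

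Now let $z_i$ be the $i$th row of $Z$, and let $\rho_{il}$ be the mean of the $m$ signs $(-1)^{Z_{ij}+Z_{lj}}$. Then

$$I(T)-I_Z(T)=E\big[\rho_{GG'}1\{G\ne G'\}\big]. \tag{5}$$

Apply (4) to the relation $|\rho_{il}|>u$. By Hoeffding's inequality we may take $\delta=\min\{1,2e^{-mu^2/2}\}$. Integrating over $u$ gives

$$E_Z\max_T|I-I_Z|\le\int_0^1\min\{1,\ 20\sqrt K e^{-mu^2/4}\}\,du\le\sqrt{\frac{2\log(400K)}m}+\sqrt{\frac\pi m}.$$

This is at most the stated bound. ∎

### A.4 Proof of Corollary 2

We rebalance the tree by the argument of Spira (1971). Let $\mathcal A$ be the family of boxes, restricted to the data, so that $\log|\mathcal A|=O(d\log n)$. An axis-parallel tree has at most $n$ nonempty leaves, and each of its nodes is a box.

Suppose $s\ge2$ leaves are still candidates for the leaf of $X$. Descend from the root, always to the child holding more candidates, and stop at the first node holding at most $2s/3$. It holds more than $s/3$. Asking whether $X$ lies in that node leaves at most $2s/3$ candidates.

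The same partition of the data is therefore produced by a tree of depth $\lceil\log_{3/2}n\rceil$ with splits from $\mathcal A$. Apply Theorem 4 with $K=O(d\log^2n)$. ∎

## Appendix B: The Lower Bounds

### B.1 Trees That Isolate Prescribed Blocks

Put $s=\lfloor\log_2(d/h)\rfloor$ and $\ell=\lceil2\sqrt h\rceil$. For $d\ge h^2$ and large $h$, the product $hs$ is of order $h\log d$.

**Lemma 3** *For each $r$ there is $h_r$ such that the following holds for $h\ge h_r$ and $d\ge h^2$. Let $V$ be uniform on $k\le2^\ell$ types, and let $1\le b\le\min\{k,\ hs/(8r)\}$ be an integer. Suppose each column specifies at most $b$ disjoint blocks of types, each of size at most $r$. Then there is a law for $X\in\{0,1\}^d$ given $V$ with two properties.*

1. *Some $\ell$ of the predictors spell out $V$ in binary.*
2. *For all but a fraction $2^{-\ell}$ of the columns, there is a tree of depth at most $h$ that isolates the blocks. That is, the distribution of the type in the leaf of $X$ is uniform on the block containing $V$, or is a point mass if $V$ is in no block.*

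*Proof.* The main tool is additive secret sharing, as used for private computation by Feige, Kilian and Naor (1994). Take a map $\phi=(\phi_1,\dots,\phi_J)$ from the types to $(\mathbb F_2^s)^J$. Let $u_1,\dots,u_J$ be uniform bits conditioned to have sum zero, independent of $V$. A *chain* of length $J$ consists of the $J2^s$ predictors

$$X_{j,w}=u_j+\langle w,\phi_j(V)\rangle,\qquad 1\le j\le J,\quad w\in\mathbb F_2^s .$$

For any $\mathbf w=(w_1,\dots,w_J)$, the bits $X_{1,w_1},\dots,X_{J,w_J}$ are uniform subject to having sum $\langle\mathbf w,\phi(V)\rangle$. So $J$ splits reveal this inner product and nothing else about $V$.

Different chains have independent masks $u$, and a path will use each chain at most once. We may therefore describe the tree as asking for inner products. At each step, $V$ is uniform on the types consistent with the answers. For now, let the maps $\phi$ have independent uniform values, and fix a column. The tree has three stages.

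*Separating the blocks.* Let $t=\lceil\log_2b\rceil\le\ell$. Fix a way of halving the collection of blocks in $t$ rounds, so that a node in round $j$ holds at most $2^{t-j+1}$ blocks. Round $j$ has its own chain, of length $\lceil(r2^{t-j+1}+3\ell)/s\rceil$.

At a given node, suppose the vectors $\phi(v)$ of the types in its blocks are linearly independent. Then some $\mathbf w$ gives answer $0$ on one half of the blocks and $1$ on the other. Now $\nu$ uniform vectors in $\mathbb F_2^D$ are dependent with probability at most $2^{\nu-D}$. So each node fails with probability at most $2^{-3\ell}$, and there are fewer than $2^\ell$ nodes.

*Removing the strays.* Each node now holds at most one block $Q$, together with some *strays*, which are types in no block. Use $\ell$ further chains of length $\lceil(r+4\ell)/s\rceil$, with a common map $\phi$. Except with probability $bk2^{-4\ell}\le2^{-2\ell}$, no stray has its vector in the span of $\phi(Q)$ for any block $Q$.

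A random $\mathbf w$ orthogonal to $\phi(Q)$ then gives answer $1$ on each stray with probability $1/2$. So some $\mathbf w$ keeps $Q$ whole and removes at least half of the strays. There are fewer than $2^\ell$ strays, so after $\ell$ rounds none remain with $Q$.

*Finishing.* Every node that holds no block reads the $\ell$ bits of $V$.

The total length of all the chains, plus $\ell$, is at most

$$\frac{4rb}s+3\ell+\frac{7\ell^2+r\ell}s .$$

The first term is at most $h/2$. The rest is $o(h)$, because $\ell^2=O(h)$ and $s\ge\lfloor\log_2h\rfloor$. For large $h$ the depth is thus at most $h$, and there are at most $h2^s\le d$ predictors. We pad with constant predictors.

Each column fails with probability at most $2\cdot2^{-2\ell}\le2^{-\ell}$. Hence some fixed choice of the maps fails for at most this fraction of the columns. ∎

### B.2 Proof of Theorem 3

The upper bound is Corollary 1. For the lower bounds use model (1), with the predictors of Lemma 3. Each block will lie inside one super group, so the trees of the lemma are Bayes trees. For the exceptional columns use the tree that reads $V$, which is also a Bayes tree.

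*The rate.* Let $h$ be large, and take

$$r=2,\qquad b=\min\{N,\lfloor hs/16\rfloor\},\qquad k=\lfloor\sqrt{bN}\rfloor .$$

Then $2\le b\le k\le N$. The blocks are the pairs formed by super groups that contain exactly two types, provided there are at most $b$ such pairs. Otherwise there are no blocks.

A given type $v$ lies in such a pair with probability

$$\frac{k-1}N\Big(1-\frac1N\Big)^{k-2}\ge\frac k{2eN}.$$

Given this, the expected number of other pairs is at most $\binom{k-2}2/(N-1)\le k^2/(2N)\le b/2$. By Markov's inequality, the proviso then holds with probability at least $1/2$. Allowing for the exceptional columns, $v$ shares its leaf with one other type with probability at least

$$\frac k{4eN}-2^{-\ell}\ \ge\ \eta:=\frac k{22N}\ \ge\ \frac1{44}\sqrt{\frac bN}.$$

Here we used $2^{-\ell}\le2^{-\sqrt h}/N$.

Let $F$ be the fraction of the $B$ columns for which this happens. When $V=v$ we have $p_v^S=(1-a)(1-F/2)$. Put $\Delta=1-2a$. Since $1-a\ge1/2$, the inequality $F>4\Delta$ implies $p_v^S<a$, and the loss is then at least $\Delta$.

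The variable $F$ stochastically dominates $\mathrm{Bin}(B,\eta)/B$. By the Paley–Zygmund inequality,

$$P(F>\eta/2)\ge\frac{\eta}{4(\eta+1/B)}.$$

On this event we also have $F\ge1/B$, so $3F>\eta+1/B$. Choose $a$ so that $\Delta=(\eta+1/B)/12$. The expected excess error rate is then at least $\eta/48$, which has the required order. For $B=\infty$ the same conclusion holds with $1/B=0$, since $F\ge\eta$.

If $h$ is below the absolute constant needed above, then $N$ is bounded too. Use two types and one predictor, and make no split when the types share a super group. The preceding argument applies with $\eta=1/N$ and gives a constant lower bound.

*The limit.* Fix a large even $r$, and take $b=N$, $k=rN/2$ and $a=r^{-1/2}$. Lemma 3 applies once $h$ is large and $N/(h\log d)$ is small. The blocks are the sets of types in the super groups that contain between $1$ and $r$ types.

The number of types in the super group of $v$ is $1+\mathrm{Bin}(k-1,1/N)$. By Chebyshev's inequality it lies in $[r/4,r]$, except with probability $O(1/r)$. So when $V=v$, the expectation of $p_v^S$ is $O(1/r)+2^{-\ell}$. By Markov's inequality, $p_v^S<a$ except with probability $O(r^{-1/2})$, once $h$ is large. The expected excess error rate is therefore $1-O(r^{-1/2})$ for every $B$. Let $r\to\infty$. ∎

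### B.3 Proof of the Lower Bound in Theorem 4

Take $k=h$ equally likely classes. The predictors are $1\{G\in\{i,l\}\}$ for $i\le l$, of which there are at most $h^2$. For any matching of the classes, some tree of depth at most $h$ has the matched pairs and the remaining single classes as its leaves. By (5), for this tree $I-I_Z=k^{-1}\sum\rho_{il}$, summed over the matching.

Let $t=\min\{m,\lfloor\log_{11}(4k)\rfloor\}\ge1$ and $u=\sqrt{t/(8m)}$. Divide the $m$ signs in $\rho_{il}$ into $t$ batches, each of size at least $m/(2t)$. By symmetry and the Paley–Zygmund inequality, the sum of a batch is at least half the square root of its size with probability at least $3/32$. Hence

$$P(\rho_{il}\ge u)\ge11^{-t}\ge\frac1{4k}.$$

The events $\{\rho_{il}\ge u\}$ are pairwise independent. Thin them independently, so that each pair is retained with probability exactly $1/(4k)$. Then discard every retained pair that meets another. Each pair meets fewer than $2k$ others, so it survives with probability at least $1/(8k)$. The survivors form a matching of expected size at least $(k-1)/16$. It follows that

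$$E_Z\max_T|I-I_Z|\ge\frac{u(k-1)}{16k}\ge\frac u{24},$$

which is of order $\min\{1,\sqrt{\log h/m}\}$. For $d\le2^h$ we have $K\le h^2$, and always $|I-I_Z|\le1$. So the upper bound has the same order. ∎
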